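# Minimal depth of generic polytope neural networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A basic question about a neural network is whether it needs all of its layers. For ReLU networks of unrestricted width, the answer is now known to be negative. Bakaev et al. [3] refuted the logarithmic lower bound conjectured by Hertrich et al. [11], and Brunck et al. [7] proved that two hidden layers suffice for every continuous piecewise linear function. These constructions subtract convex functions from one another. Networks that are convex by design, such as input convex neural networks (ICNNs) [1], cannot do this. Their depth can be studied through the following notion of Valerdi [14, 15].

**Definition 1.** *Let $\Delta(0)$ be the family of single points. Let $\Delta(t)$ consist of all finite Minkowski sums of polytopes $\operatorname{conv}\{Q,R\}$ with $Q,R\in\Delta(t-1)$. The depth $d(P)$ is the least $t$ with $P\in\Delta(t)$.*

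Equivalently, $d(P)$ is the least number of layers needed to compute the support function $h_P$ from linear functions, using nonnegative combinations and maxima of two terms. The width is unlimited.

Valerdi computed the depth of polygons, simplices and 2-neighbourly polytopes. His main tool, which he credits to Santos, is that a clique of size $k$ in the graph of $P$ forces $d(P)\ge\lceil\log_2k\rceil$. Later work showed that simplices cannot even be approximated at smaller depth [4, 5]. The examples of depth $m$ obtained in these ways are special, and they are built with exponentially many convex hulls. Linear lower bounds are known for the weaker model in which one argument of every hull is a point [2], but they do not carry over to $d(P)$. None of these results determines the depth of the polytope that an ordinary network produces.

**Definition 2.** *A network with $m$ layers of width $w$ consists of points $p_{k,i}\in\mathbb R^n$ for $k\in[m]$ and $i\in[w]$, nonnegative $w\times w$ matrices $A_k,B_k$ for $2\le k\le m$, and a positive vector $c\in\mathbb R^w$. Its output is $P=\sum_ic_iP_{m,i}$, where $P_{1,i}=\operatorname{conv}\{p_{1,i},0\}$ and*

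$$P_{k,i}=\operatorname{conv}\Big\{p_{k,i}+\sum_j(A_k)_{ij}P_{k-1,j},\ \sum_j(B_k)_{ij}P_{k-1,j}\Big\}.$$

*Let $C_k=A_k-B_k$, and let $\mathbb F$ be the field generated by the entries of $c$ and of all $B_k$. The network is generic if the $p_{k,i}$ are linearly independent and the entries of $C_2,\dots,C_m$ are algebraically independent over $\mathbb F$.*

These are maxout polytopes [6] with the input connected to every layer. The case $B_k=0$ is the standard ReLU ICNN without biases. Genericity requires $n\ge wm$. In such a dimension it holds for almost all $p_{k,i}$ and $A_k$, whatever $B_k$ and $c$ are.

**Question 3.** *Does the output of a generic network with $m$ layers have depth $m$?*

For width one it need not: with $B_k=0$ the output is an $m$-simplex, of depth $\lceil\log_2(m+1)\rceil$. The closest positive result is due to Grillo and Montúfar [10]. They exhibit open sets of ReLU networks that agree with no shallower network having *generic* parameters. In Question 3 the shallower network may have any admissible parameters.

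We show that the answer changes when the width is logarithmic in $m$. The output of every generic network satisfies

$$\big(1-2^{\,6-w/11}\big)\,m\ \le\ d(P)\ \le\ m.$$

In particular, **a generic network of width $w>11\log_2m+66$ has depth exactly $m$**, and its output is not even a limit of shallower polytopes (Theorem 12). The order of this threshold is optimal, because the output of every ICNN with $w\le\frac12\log_2m$ has depth less than $m$ (Theorem 8).

It follows that a polytope built with $n$ convex hulls can have depth linear in $n$. To our knowledge, the previous lower bounds were logarithmic in this number. For generic networks we also prove a restricted form of a cancellation law proposed in [14], a lower bound for ReLU representations that create no new breakpoints, and a tradeoff for hulls of many polytopes.

## 2 Basic properties

For $r\ge2$, define $\Delta_r(t)$ as in Definition 1 but with hulls of $r$ polytopes, so that $\Delta=\Delta_2$. These families increase with $t$ and are preserved by Minkowski sums and affine maps [14, Propositions 4 and 7]. The proofs are the same for every $r$. We write $\overline{\Delta}_r(t)$ for the closure in the Hausdorff metric.

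Every output is a linear image of the output with the same weights in which the $p_{k,i}$ are the standard basis of $\mathbb R^{wm}$. The converse holds when the $p_{k,i}$ are independent. We may therefore work with this standard choice, and $n=wm$.

Write $x=(x_1,\dots,x_m)$ with $x_k\in\mathbb R^w$, and let $f_k$ be the vector of support functions of layer $k$. With $f_0=0$ and $A_1=B_1=C_1=0$,

$$f_k=\max\{x_k+A_kf_{k-1},\,B_kf_{k-1}\}=B_kf_{k-1}+z_k^+,\qquad z_k=x_k+C_kf_{k-1}.\tag{1}$$

Maxima and positive parts are taken coordinatewise. The statements of this section hold for the recursion (1) with matrices of arbitrary sign.

For $\mu=(\mu_1,\dots,\mu_m)\in\mathbb R^n$, put $f_\mu=\sum_k\langle\mu_k,f_k\rangle$. Thus $h_P=f_{\mu^\circ}$, where $\mu^\circ=(0,\dots,0,c)$. A *pattern* is a tuple $\sigma$ of vectors $\sigma_1,\dots,\sigma_m\in\{0,1\}^w$. Its *cell* $N_\sigma$ is the set where $z_{k,i}\ge0$ if $\sigma_{k,i}=1$ and $z_{k,i}\le0$ if $\sigma_{k,i}=0$. For $\alpha\in\{0,1\}^w$, let $D(\alpha)$ be the diagonal matrix with diagonal $\alpha$, and set

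$$M_k(\alpha)=B_k^{\mathsf T}+C_k^{\mathsf T}D(\alpha).$$

We first describe the functions that are linear on cells.

**Proposition 4.** *The cells are full-dimensional simplicial cones covering $\mathbb R^n$, and the following hold.*

*(a) Every function $g:\mathbb R^n\to\mathbb R$ determines vectors $\nu(g),\mu(g)\in\mathbb R^n$ such that $g=\langle\nu(g),\cdot\rangle+f_{\mu(g)}$ on every cell on which $g$ is linear. They depend linearly on the values of $g$ at $2n$ fixed points. Moreover $\mu(f_\mu)=\mu$, and $\mu(g)=0$ for linear $g$.*

*(b) On $N_\sigma$ we have $f_\mu=\sum_k\langle D(\sigma_k)\rho_k,x_k\rangle$, where*

$$\rho_m=\mu_m,\qquad \rho_{k-1}=\mu_{k-1}+M_k(\sigma_k)\rho_k.\tag{2}$$

*Proof.* Given any $z$, equations (1) determine $f_k$ and $x_k$ recursively. Hence $x\mapsto z$ is a bijection whose inverse is linear on each closed orthant. This proves the claim about the cells. Their generators are among the preimages of the $2n$ signed unit vectors.

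The functions that are linear on all cells form a space with basis $z_{k,i}^+,(-z_{k,i})^+$. Evaluation at the $2n$ generators identifies this space with $\mathbb R^{2n}$. By (1), the functions $x_{k,i},f_{k,i}$ span it, so they form another basis. Let $\nu(g),\mu(g)$ be the coordinates, in this second basis, of the element that agrees with $g$ at the generators. This gives (a).

On $N_\sigma$ we have $f_k=D(\sigma_k)x_k+M_k(\sigma_k)^{\mathsf T}f_{k-1}$. Substituting this for $k=m,\dots,1$ gives (b). □

Recursion (2) is backpropagation. We now replace depth by a filtration of vector spaces. Spaces of functions compatible with a fixed fan were used for depth bounds in [9, 11]. Here we need them for every subfamily of cells.

**Definition 5.** *For a set $F$ of patterns, let $U_0^r(F)$ be the space of all $\mu$ such that $f_\mu$ agrees with a single linear function on $\bigcup_{\sigma\in F}N_\sigma$. For $t\ge1$, let*

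$$U_t^r(F)=\sum_{G_1\cup\dots\cup G_r=F}\ \bigcap_{i=1}^rU_{t-1}^r(G_i).$$

*We omit $r$ when $r=2$.*

Taking all $G_i=F$ shows that $U_{t-1}^r(F)\subseteq U_t^r(F)$. By induction on $t$, we also have $U_t^r(F)\subseteq U_t^r(G)$ for $G\subseteq F$. We use both inclusions without further comment.

**Proposition 6.** *Suppose that, on each cell of $F$, the functions $g_1,\dots,g_r$ are convex and $g=\max_ig_i$ is linear. Let $G_i=\{\sigma\in F: g_i=g\text{ on }N_\sigma\}$. If $\mu(g_i)\in U_{t-1}^r(G_i)$ for all $i$, then $\mu(g)\in U_t^r(F)$.*

*Proof.* At an interior point of a cell of $F$, some $g_i-g$ vanishes. This function is convex and nonpositive on the cell, so it vanishes on the whole cell. Thus the $G_i$ cover $F$. Proposition 4(a) gives $\mu(g)-\mu(g_i)\in U_0^r(G_i)$. Hence $\mu(g)\in U_{t-1}^r(G_i)$ for every $i$. □

The next statement makes no assumption on the intermediate polytopes of a construction. Its compactness argument is the standard one for approximation by Minkowski sums [13, Chapter 3].

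**Proposition 7.** *If $K\in\overline\Delta_r(t)$ and $h_K$ is linear on each cell of $F$, then $\mu(h_K)\in U_t^r(F)$.*

*Proof.* We use induction on $t$, for all $F$ at once. If $t=0$, then $h_K$ is linear.

For $t\ge1$, let $\mathcal K$ be the family of bodies $Y=\operatorname{conv}\{K_1,\dots,K_r\}$, with $K_i\in\overline\Delta_r(t-1)$, that have Steiner point $0$ and mean width $1$. These bodies are uniformly bounded, and $\mathcal K$ is compact by Blaschke's selection theorem.

The Steiner point and mean width are continuous and Minkowski linear. So the support function of any $Q\in\Delta_r(t)$ is a linear function plus $\int_{\mathcal K}h_Y\,d\pi_Q(Y)$, where $\pi_Q$ is a finitely supported nonnegative measure whose mass is the mean width of $Q$. Letting $Q\to K$ and passing to a weakly convergent subsequence of measures, we get

$$h_K=\langle y,\cdot\rangle+\int_{\mathcal K}h_Y\,d\pi(Y)$$

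for a point $y$ and a finite nonnegative measure $\pi$.

Let $\xi_1,\dots,\xi_n$ generate a cell. For a support function $h$, the number $\sum_ih(\xi_i)-h(\sum_i\xi_i)$ is nonnegative, and it is zero exactly when $h$ is linear on the cell. Hence, for $\pi$-almost every $Y$, the function $h_Y$ is linear on each cell of $F$.

For such a $Y$, apply Proposition 6 with $g_i=h_{K_i}$. Each $g_i$ is linear on the cells of $G_i$, so the induction hypothesis applies to it. We obtain $\mu(h_Y)\in U_t^r(F)$. Then $\mu(h_K)=\int\mu(h_Y)\,d\pi(Y)$ lies in the same subspace. □

## 3 Main results

We start by showing that narrow networks waste layers. The zero argument of a ReLU is idle, and it can be replaced by a shallower network at no cost in depth.

**Theorem 8.** *If $A_k\ge B_k$ entrywise for all $k$, and in particular if all $B_k=0$, then $d(P)\le m-\lfloor m/4^w\rfloor$.*

*Proof.* Say that a vector of functions has depth at most $t$ if its coordinates are support functions of members of $\Delta(t)$. Put $L=4^w$. It suffices to show that if $f_b$ has depth at most $t$ and $b+L\le m$, then $f_{b+L}$ has depth at most $t+L-1$.

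Number the possible pairs $(\sigma_{b+1},\sigma_{b+2})$ from $1$ to $L$, and let $X_j$ be the union of the cells with the $j$th pair. For $k\ge2$, obtain $f^j_{b+k}$ from $f_{b+k}$ by replacing every maximum in layers $b+1$ and $b+2$ with the argument selected by the $j$th pair. Since the weights are nonnegative, $f^j_{b+k}\le f_{b+k}$, with equality on $X_j$. Moreover, $f^j_{b+k}$ has depth at most $t+k-2$.

Let $g_2=\max\{f^1_{b+2},f^2_{b+2}\}$. For $3\le k\le L$ and $\ell=b+k$, let

$$g_k=B_\ell f_{\ell-1}+\max\big\{(x_\ell+C_\ell f^k_{\ell-1})^+,\ x_\ell+C_\ell g_{k-1}\big\}.$$

We claim that $g_k$ has depth at most $t+k-1$, and that $g_k\le f_{b+k}$ with equality on $X_1\cup\dots\cup X_k$. This is clear for $k=2$.

For $k\ge3$, recall that $C_\ell\ge0$. Both arguments of the maximum have depth at most $t+k-2$, and $f_{\ell-1}$ has depth at most $t+k-1$. This gives the depth bound. Both arguments are at most $z_\ell^+$. On $X_k$, the first equals $z_\ell^+$. On $X_1\cup\dots\cup X_{k-1}$, the second equals $z_\ell$ and the first is nonnegative. The claim follows from (1), and therefore $g_L=f_{b+L}$. □

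We turn to the lower bound. Lemmas 9–11 assume only that the entries of the $C_k$ are algebraically independent over $\mathbb F$, that $c$ has no zero entry, and that $w\ge66$. Signs play no role. Set

$$\gamma=\lfloor w/11\rfloor-2\ge4,\quad \varepsilon=2^{-\gamma},\quad \kappa=3\gamma+9,\quad q=\lceil w/4\rceil,\quad a=w-q.$$

Since $w\ge11\gamma+22$, we have

$$a\ge8\gamma+16=2\kappa+2\gamma-2,\qquad a-\kappa\ge a/2\ge q.\tag{3}$$

Let $\Omega$ be the set of $\alpha\in\{0,1\}^w$ whose last $q$ coordinates equal $1$. We arrange the patterns in $\Omega^m$ as the leaves of a tree. A *node of level $k$* is a tuple $v=(\sigma_m,\dots,\sigma_{k+1})\in\Omega^{m-k}$. For $k\ge1$, its $2^a$ children are labelled by $\sigma_k\in\Omega$. The root has level $m$ and the leaves have level $0$. For a set $F$ of leaves, its *density* $\delta_F(v)$ is the proportion of the leaves below $v$ that belong to $F$.

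Given $\mu$, a node $v$ of level $k\ge1$ determines the vector $\rho(v)=\rho_k$ in (2), which depends linearly on $\mu$. We call $v$ *live* for $\mu$ if at least $\kappa$ of the first $a$ coordinates of $\rho(v)$ are nonzero, and *dead* otherwise. Leaves count as live.

The next lemma bounds the number of dead nodes for every $\mu$, even one chosen with knowledge of the weights. The reason is that $\mu$ has only $w$ parameters per layer, while many dead nodes would impose many more equations on the weights.

**Lemma 9.** *Fix $\mu$, a node $v$, and $j\ge1$. There are at most $2^{(a-3\gamma-1)j}$ nodes $u$, lying $j$ levels below $v$, such that $u$ is dead and all other nodes on the path from $v$ to $u$ are live.*

*Proof.* Let $v$ have level $k$, and let $T$ be the union of the paths in the statement. We may assume that $T$ is nonempty, so $k-j\ge1$.

For a node $y$ of $T$ above level $k-j$, consider the vectors $D(\alpha)\rho(y)$, where $\alpha$ labels a child of $y$ in $T$. Let $e(y)$ be the dimension of their span. Some $e(y)$ coordinates determine a vector of this span, and each coordinate of $D(\alpha)\rho(y)$ takes at most two values. So at most $2^{e(y)}$ distinct vectors occur. As $y$ is live, each comes from at most $2^{a-\kappa}$ labels.

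For $k-j<\ell\le k$, choose a node $y_\ell$ of $T$ at level $\ell$ maximizing $e(y)$, and put $e_\ell=e(y_\ell)$. The number of paths is at most $\prod_\ell2^{e_\ell+a-\kappa}$. It remains to prove that $\sum_\ell e_\ell\le8j$.

Let $E_{k-j}$ be the field generated over $\mathbb F$ by the $2wj$ entries of the vectors $\mu_{\ell-1}$ and $\rho(y_\ell)$, for $k-j<\ell\le k$. Obtain $E_\ell$ from $E_{\ell-1}$ by adjoining the entries of $C_\ell$. We claim that

$$\operatorname{trdeg}(E_\ell/E_{\ell-1})\le w^2-qe_\ell.\tag{4}$$

Choose $e_\ell$ children of $y_\ell$ in $T$ whose vectors $\eta_s=D(\alpha_s)\rho(y_\ell)$ are linearly independent. Continue each of them within $T$ to a dead node $u_s$ of level $k-j$. By (3), there is a projection $\Pi_s$ onto $q$ coordinates with $\Pi_s\rho(u_s)=0$. Expanding (2) along the path from $y_\ell$ to $u_s$, this equation becomes

$$R_sC_\ell^{\mathsf T}\eta_s=\beta_s,\qquad R_s=\Pi_sM_{k-j+1}\cdots M_{\ell-1}.\tag{5}$$

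Here each matrix $M_b$ is evaluated at the label on that path, and the product may be empty. The entries of $R_s$, $\eta_s$ and $\beta_s$ lie in $E_{\ell-1}$.

Each $R_s$ has rank $q$. Indeed, suppose that the partial product $R$ preceding $M_b$ has rank $q$. Its entries lie in $\mathbb F(C_2,\dots,C_{b-1})$, and $\det(RX)$ is a nonzero polynomial in a $w\times q$ matrix $X$. The last $q$ columns of $M_b$ are columns of $B_b^{\mathsf T}+C_b^{\mathsf T}$, so their entries are algebraically independent over that field. Hence $RM_b$ also has rank $q$.

Since the $\eta_s$ are independent, the map $X\mapsto(R_sX\eta_s)_s$ from $w\times w$ matrices to $\mathbb R^{qe_\ell}$ is surjective. Thus (5) consists of $qe_\ell$ independent affine equations for $C_\ell$ over $E_{\ell-1}$, which proves (4).

Finally, $E_k$ contains $jw^2$ elements that are algebraically independent over $\mathbb F$. Therefore

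$$jw^2\le2wj+\sum_\ell(w^2-qe_\ell),$$

and $\sum_\ell e_\ell\le2wj/q\le8j$. □

We use this to find a property that passes from a sum to one of its summands, as a clique does in [14].

**Lemma 10.** *Let $v$ be a node of level $k\ge1$ that is live for $\mu$, and let $F$ be a set of leaves with $\delta=\delta_F(v)>0$. Suppose that $\delta_F(y)\le2^{\gamma j}\delta$ whenever $y$ lies $j$ levels below $v$. Then $v$ has two children $u_0,u_1$ at which $F$ has density at least $(1-\varepsilon)\delta$, and there is a linear functional $\varphi$ with $\varphi(\mu)\ne0$, such that every $\mu'$ with $\varphi(\mu')\ne0$ satisfies the following.*

*(a) If $G$ contains a leaf below $u_0$ and a leaf below $u_1$, then $\mu'\notin U_0(G)$.*

*(b) For some $u\in\{u_0,u_1\}$, the leaves of $F$ below $u$ whose path from $u$ contains a node dead for $\mu'$ have density at most $\varepsilon\delta$ at $u$.*

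*Proof.* Choose a set $S\subseteq[a]$ of $2\gamma$ indices at which $\rho(v)$ is nonzero. Group the children of $v$ according to their labels outside $S$. In some group of $2^{2\gamma}$ children, the average density is at least $\delta$. No density in this group exceeds $2^\gamma\delta$, so the two largest are at least

$$\frac{2^{2\gamma}-2^\gamma}{2^{2\gamma}-1}\,\delta\ge(1-\varepsilon)\delta.$$

Let $u_0,u_1$ be the corresponding children. Their labels $\alpha,\alpha'$ agree outside $S$ and differ at some $i\in S$. Writing $\rho'$ for the vectors (2) associated with $\mu'$, define $\varphi(\mu')=\rho'(v)_i$. Then $\varphi(\mu)\ne0$.

Suppose that $\varphi(\mu')\ne0$. By Proposition 4(b), the coefficient of $x_{k,i}$ in $f_{\mu'}$ is $\alpha_i\varphi(\mu')$ on cells below $u_0$, and $\alpha'_i\varphi(\mu')$ on cells below $u_1$. These differ, which proves (a).

Part (b) is trivial for $k=1$. For $k\ge2$,

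$$\rho'(u_0)-\rho'(u_1)=C_k^{\mathsf T}\eta,\qquad \eta=(D(\alpha)-D(\alpha'))\rho'(v),$$

where $\eta$ is nonzero and supported in $S$. All minors of $C_k$ are nonzero, so $C_k^{\mathsf T}\eta$ has at most $2\gamma-1$ zero coordinates. By (3), at least $2\kappa-1$ of its first $a$ coordinates are nonzero. Hence one child $u\in\{u_0,u_1\}$ is live for $\mu'$.

Classify the leaves in (b) by the first dead node on their path from $u$. By Lemma 9 and the density hypothesis, their density at $u$ is at most

$$\sum_{j\ge1}2^{-(3\gamma+1)j}\,2^{\gamma(j+1)}\delta\le2^{-\gamma}\delta.\qquad\square$$

The following argument balances the number of remaining layers against density. Passing to a subtree where the density is unusually large is a device borrowed from simulation theorems in communication complexity [8, 12].

**Lemma 11.** *If $\mu^\circ\in U_t(\Omega^m)$, then $t\ge(1-3\varepsilon)m$.*

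*Proof.* Call $(v,F)$ a *live pair* for $\mu$ if $F$ is a nonempty set of leaves below $v$ and all nodes on the paths from $v$ to $F$ are live for $\mu$. For $v$ of level $k$, put

$$\Phi(v,F)=(1-\lambda)k+\gamma^{-1}\log_2\delta_F(v),\qquad\lambda=3\varepsilon.$$

We prove by induction on $t$ that $\Phi(v,F)\le t$ whenever $(v,F)$ is a live pair for some $\mu\in U_t(F)$.

Among $v$ and its descendants, choose a node that maximizes $\Phi$ when paired with the part of $F$ below it. Replacing $(v,F)$ by this pair preserves the hypotheses and does not decrease $\Phi$. If $v$ is now a leaf, then $\Phi=0$. Otherwise, maximality gives the density hypothesis of Lemma 10. Take $\delta,u_0,u_1,\varphi$ from that lemma, and write $\Phi=\Phi(v,F)$.

Lemma 10(a) shows that $t\ge1$. Write $\mu$ as a sum according to Definition 5. The functional $\varphi$ is nonzero on one of the terms. So there are a cover $F=G_1\cup G_2$ and a vector

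$$\mu'\in U_{t-1}(G_1)\cap U_{t-1}(G_2),\qquad\varphi(\mu')\ne0.$$

*Case 1: some $G_i$ has density at least $4\varepsilon\delta$ at both $u_0$ and $u_1$.* Lemma 10(a) gives $t-1\ge1$. Repeating the selection, we find a cover $G_i=H_1\cup H_2$ and $\mu''\in U_{t-2}(H_1)\cap U_{t-2}(H_2)$ with $\varphi(\mu'')\ne0$.

Let $u$ be the child given by Lemma 10(b) for $\mu''$. One of $H_1,H_2$ has density at least $2\varepsilon\delta$ at $u$. Keep its leaves below $u$, except those described in (b). This gives a live pair for $\mu''$ of density at least $\varepsilon\delta$. By induction,

$$t-2\ge\Phi-(1-\lambda)+\gamma^{-1}\log_2\varepsilon\ge\Phi-2.$$

*Case 2: each $G_i$ has density less than $4\varepsilon\delta$ at one of $u_0,u_1$.* This cannot happen at the same child for both sets, because $8\varepsilon<1-\varepsilon$. Thus at each of the two children, one of $G_1,G_2$ has density at least $(1-5\varepsilon)\delta$.

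Let $u$ be the child given by Lemma 10(b) for $\mu'$. Deleting leaves as before gives a live pair for $\mu'$ at $u$ of density at least $(1-6\varepsilon)\delta$. Since $6\varepsilon\le\frac12$, we have $\log_2(1-6\varepsilon)\ge-12\varepsilon$. By induction and $\gamma\ge4$,

$$t-1\ge\Phi-(1-\lambda)-12\varepsilon/\gamma\ge\Phi-1.$$

This completes the induction.

It remains to check that every node is live for $\mu^\circ$. At the root, $\rho=c$ has no zero entry. Suppose that $\rho(v)$ has no zero entry, where $v$ has level $k\ge2$. Its entries lie in $\mathbb F(C_{k+1},\dots,C_m)$. For $\alpha\in\Omega$, each coordinate of $M_k(\alpha)\rho(v)$ is a nonconstant affine function of the entries of $C_k$ over this field, and so it is nonzero. Hence the root and $\Omega^m$ form a live pair for $\mu^\circ$, with $\Phi=(1-3\varepsilon)m$. □

We can now answer Question 3.

**Theorem 12.** *Let $P$ be the output of a generic network with $m$ layers of width $w$. If $P$ is a Hausdorff limit of polytopes of depth at most $t$, then*

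$$t\ge\big(1-2^{\,6-w/11}\big)m.$$

*In particular, if $w>11\log_2m+66$, then $d(P)=m$ and $P$ has positive distance from $\Delta(m-1)$.*

*Proof.* The inequality is trivial for $w\le66$. Otherwise, $h_P=f_{\mu^\circ}$ is linear on every cell, so Proposition 7 gives $\mu^\circ\in U_t(\Omega^m)$. Apply Lemma 11, noting that $\gamma>w/11-3$ implies $3\varepsilon<2^{6-w/11}$. If $w>11\log_2m+66$, the lower bound exceeds $m-1$, while $P\in\Delta(m)$ by construction. □

Together with Theorem 8, this shows that the proportion of superfluous layers in a very deep generic ICNN is $2^{-\Theta(w)}$ as $w$ grows.

**Corollary 13.** *For a generic network with $A_k\ge B_k$ for all $k$,*

$$\lfloor4^{-w}m\rfloor\le m-d(P)\le2^{\,6-w/11}m.$$

A construction with $n$ convex hulls, in which intermediate polytopes may be reused, gives depth at most $n$. This trivial bound is tight up to a constant factor, even for polytopes whose graphs have no triangles.

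**Corollary 14.** *For every positive multiple $n$ of $77$, there is a combinatorial $n$-cube that is built with $n$ convex hulls and has depth at least $n/154$.*

*Proof.* Take a generic network with $w=77$, $m=n/77$ and strictly positive $A_k,B_k$. Theorem 12 gives $d(P)\ge m/2$. For $\mu^\circ$ and any pattern $\sigma$, all vectors in (2) are positive. So the gradient of $h_P$ on $N_\sigma$ has support exactly $\sigma$, and different cells have different gradients. The cells are therefore the normal cones of the vertices of $P$. The map $x\mapsto z$ identifies their fan with the fan of orthants, which is the normal fan of a cube. □

Valerdi [14] asked whether $d(Q)<d(P)$ implies $d(P+Q)=d(P)$. In general it does not: by [7] and [11, Theorem 5.2], every $P$ admits a polytope $Q$ with $d(Q)\le2$ and $d(P+Q)\le2$. For the outputs considered here, it does hold when $Q$ is a summand.

**Corollary 15.** *Let $P$ be the output of a generic network with $w>11\log_2m+66$. If a positive multiple of $Q$ is a Minkowski summand of $P$ and $d(Q)<m$, then $d(P+Q)=m$.*

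*Proof.* Clearly $d(P+Q)\le m$. Convex functions whose sum is linear on a cell are affine there, so $h_Q$ and $h_{P+Q}$ are linear on every cell. If $d(P+Q)<m$, Proposition 7 gives $\mu^\circ=\mu(h_{P+Q})-\mu(h_Q)\in U_{m-1}(\Omega^m)$. This contradicts Lemma 11. □

The same linearity lets us treat weights of arbitrary sign. For the networks below, saving even one layer requires new breakpoints that later cancel.

**Corollary 16.** *Let $w>11\log_2m+66$, and define $f=\langle c,f_m\rangle$ by (1) with real weights of arbitrary sign. Assume that $c$ has no zero entry and that the entries of the $C_k$ are algebraically independent over $\mathbb F$. Then every ReLU network without biases that computes $f$ with fewer than $m$ hidden layers has a neuron that is not linear on some cell $N_\sigma$.*

*Proof.* Suppose that all neurons are linear on all cells. We show by induction that a neuron $g^+$ in layer $t$ satisfies $\mu(g^+)\in U_t(\Omega^m)$. Its preactivation $g$ is a linear combination of inputs and earlier neurons. So $g$ is linear on cells and $\mu(g)\in U_{t-1}(\Omega^m)$, and Proposition 6 applies to $\max\{g,0\}$. It follows that $\mu^\circ=\mu(f)\in U_{m-1}(\Omega^m)$, contradicting Lemma 11. □

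Finally, we allow hulls of $r$ polytopes, which correspond to maxout units of rank $r$. Every polytope then has depth one for large enough $r$, and the question becomes how large $r$ must be.

**Theorem 17.** *Let $P$ be the output of a generic network with $m$ layers of width $w\ge66$, and let $t\ge1$. If $P\in\overline\Delta_r(t)$, then*

$$\log_2r\ge\frac{w(m-t)}{114\,t}.$$

*Conversely, $P\in\Delta_r(t)$ for $r=2^{w\lceil m/t\rceil}$. Hence, for $t\le m/2$, the least possible $r$ is $2^{\Theta(wm/t)}$.*

*Proof.* Suppose first that $r\le r_0=2^{\gamma-2}$. Define $\Phi$ as in Lemma 11, but with $\lambda=0$. We claim that every live pair $(v,F)$ for a vector $\mu\in U_t^r(F)$ satisfies

$$\Phi(v,F)\le t\big(1+\gamma^{-1}\log_2(2r)\big),$$

for all $t\ge0$. As before, pass to a maximizing node, which we may assume is not a leaf, and apply Lemma 10. Then $t\ge1$, and there are a cover $F=G_1\cup\dots\cup G_r$ and $\mu'\in\bigcap_iU_{t-1}^r(G_i)$ with $\varphi(\mu')\ne0$. At the child given by Lemma 10(b), some $G_i$ yields a live pair for $\mu'$ of density at least

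$$\Big(\frac{1-\varepsilon}{r}-\varepsilon\Big)\delta\ge\frac{\delta}{2r}.$$

The claim follows by induction on $t$. With Proposition 7, it gives $m\le t(1+\gamma^{-1}\log_2(2r))$.

If $r>r_0$, replace each hull by $\lceil\log_2r/(\gamma-2)\rceil$ layers of hulls of $r_0$ polytopes. The previous bound gives $m\le2t\lceil\log_2r/(\gamma-2)\rceil$. In both cases,

$$m\le t\Big(1+\frac{3\log_2r}{\gamma-2}\Big).$$

Since $w\le11(\gamma-2)+54\le38(\gamma-2)$, the lower bound follows.

For the converse, each coordinate of $f_{b+L}$ is a maximum over the $2^{wL}$ choices of arguments in layers $b+1,\dots,b+L$. Each choice gives a linear function plus a nonnegative combination of coordinates of $f_b$. Split the network into at most $t$ blocks of at most $\lceil m/t\rceil$ layers. □

## 4 Concluding remarks

Algebraic independence is only a convenient sufficient condition. For fixed $B_k$ and $c$, the condition $\mu^\circ\in U_t(\Omega^m)$ defines a semialgebraic set of matrices $A_k$, by the Tarski–Seidenberg theorem. For $t$ below the bound of Lemma 11 this set has measure zero, so it lies in an algebraic hypersurface. With independent points $p_{k,i}$, Theorem 12 therefore holds on an open dense set of matrices $A_k$, which includes rational ones.

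Some assumption on the dimension is necessary, since all polygons have depth at most two [14]. We do not know how far $n\ge wm$ can be relaxed. Our argument also gives no explicit bound on the distance from $P$ to $\Delta(m-1)$.

Two questions about the width remain. Theorem 12 is vacuous for $w\le66$, and it would be interesting to know whether generic networks of width two already have depth linear in $m$. Theorem 8 uses $A_k\ge B_k$, which leaves open whether constant width suffices for $d(P)=m$ when every row of $A_k-B_k$ has many entries of each sign.
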